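\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\Est}{Est}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating Partition Functions One Vertex at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of estimating the log partition function of a dense
graphical model. Jain, Koehler and Mossel (2017) proved that for a
$\Delta$-dense Ising model $J$ on $n$ vertices, an additive error of
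$\eps(n+\|\vec J\|_1)$ can be achieved in time $2^{\tilde O(1/\eps^2\Delta)}$.
Their proof rests on the algorithmic weak regularity lemma and on convex
programming.

We give a short, self-contained proof which uses neither. We show that the log
partition function is close to the value of a one-player game, in which
$O(1/\eps^2\Delta)$ random vertices arrive and each must be given a spin before
the next is seen. This value satisfies an explicit recursion, which we evaluate
by sampling. The analysis needs only basic entropy inequalities and second
moments, and it also covers Markov random fields of any fixed order.
\end{abstract}

\section{Introduction}
The partition function $Z$ of a graphical model is a sum of exponentially many
terms, and in general it is hard even to approximate. For \emph{dense} models,
however, $\log Z$ can be estimated efficiently at every temperature.
Risteski~\cite{Ris} showed how to do this in time $n^{O(1/\eps^2)}$ with error
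$\eps\|\vec J\|_1$, where $\|\vec J\|_1$ is the sum of the absolute values of the
interactions. Jain, Koehler and Mossel~\cite{JKM} then removed the dependence of
the running time on $n$. Informally, their main theorem reads:

\begin{theorem}[\cite{JKM}]\label{thm:informal}
The log partition function of a dense graphical model can be estimated to within
$\eps(n+\|\vec J\|_1)$ by a randomized algorithm whose running time is a
function of $\eps$ and the density alone.
\end{theorem}

The purpose of this paper is to give a simpler proof of this theorem. The
algorithm is a single recursion, and its analysis consists of four short lemmas.
We point out that
\begin{itemize}
\item The error, running time and success probability are those of~\cite{JKM}.
Their hypothesis $n\ge 2^{C/\eps^2\Delta}$ is weakened to $n\ge C/\eps^3\Delta$
(Theorem~\ref{thm:main}).
\item The same algorithm handles external fields and higher order interactions
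(Theorem~\ref{thm:mrf}).
\item As in~\cite{JKM}, our bound on the number of entries of $J$ that are read is
exponential in $1/\eps^2\Delta$. We do not address sample complexity, nor the
separate result of~\cite{JKM} on low threshold rank, whose running time grows
with $n$.
\end{itemize}

The original proof computes a cut decomposition of $J$ using the algorithmic
regularity lemma of Frieze and Kannan~\cite{FK}. It then counts configurations on
the common refinement of the cuts, discretizes their magnetizations, solves a
maximum entropy program for each grid point by the ellipsoid method, and rounds
the solutions. The same authors refined this approach in~\cite{JKMa}.
In~\cite{JKMb} they showed that one may first pass to a random induced model on
$\mathrm{poly}(1/\eps)$ vertices. That proof combines weak regularity, a sampling
theorem for the cut norm~\cite{AFKK}, convex duality, and a bound on the error of
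the mean-field approximation. Jain, Koehler and Risteski~\cite{JKR} gave a short
proof of a sharper mean-field bound by correlation rounding. Their algorithm, like
that of~\cite{Ris}, solves a Sherali--Adams relaxation, whose size depends on $n$
unless the model is first subsampled.

At zero temperature the problem contains dense Max-Cut, for which sampling
algorithms have a long history (e.g.~\cite{AKK,FK,AFKK,MS}). Very recently, Bender
and Krauthgamer~\cite{BK}, Bei and Wu~\cite{BW} and He~\cite{He} showed that the
maximum cut can be estimated from a random induced subgraph on only $O(1/\eps^2)$
vertices. These results concern optimal values rather than partition functions.
The difficulty in them, as in~\cite{JKMb}, is that a solution chosen after seeing
the whole sample may overfit it, and all three papers control this effect using
symmetrization and contraction inequalities. We avoid the difficulty by not
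letting the solution see the whole sample.

\section{Overview of results}

\subsection{Notation and definitions}
We keep the conventions of~\cite{JKM}. For a matrix or tensor $J$, we write
$\|\vec J\|_p$ for the $\ell^p$ norm of the list of its entries. The standard
basis of $\R^n$ is $e_1,\dots,e_n$, logarithms are natural, and $H$ denotes
Shannon entropy.

\begin{defn}
Let $J$ be a real symmetric $n\times n$ matrix. The \emph{Ising model} $J$ gives
each $x\in\{\pm1\}^n$ probability $\exp(x^TJx)/Z$, where
$Z=\sum_{x\in\{\pm1\}^n}\exp(x^TJx)$ is the \emph{partition function}.
\end{defn}

\begin{defn}
The model is \emph{$\Delta$-dense} if
$n^2\|\vec J\|_\infty\le\|\vec J\|_1/\Delta$.
\end{defn}

Running times refer to the usual model for sublinear algorithms: reading an entry
of $J$, drawing a uniform vertex, and an arithmetic operation (including $\exp$
and $\log$) each take unit time.

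\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $\eps,\Delta\in(0,1]$, $\delta\in(0,1/2]$ and
$q=\lceil 800/(\eps^2\Delta)\rceil$. There is an algorithm which, given a
$\Delta$-dense Ising model on $n\ge 4000/(\eps^3\Delta)$ vertices, runs in time
\[
2^{O(q\log q)}\log(1/\delta)=2^{\tilde O(1/\eps^2\Delta)}\log(1/\delta)
\]
and, with probability at least $1-\delta$, returns a number within
$\eps(n+\|\vec J\|_1)$ of $\log Z$.
\end{theorem}

\begin{remark}
This contains the main theorem of~\cite{JKM} (Theorem 2.5 there), which reaches
the same conclusion for $n\ge2^{C/\eps^2\Delta}$. One may take $C=12$, since
$u=1/(\eps^2\Delta)\ge1$ satisfies $2^{12u}\ge4096u^2\ge4000/(\eps^3\Delta)$.
The cases $\eps>1$ and $\Delta>1$ are trivial: we always have
$|\log Z-n\log2|\le\|\vec J\|_1$, and $\Delta>1$ forces $J=0$.
\end{remark}

The argument also gives the following, for which the definitions are in
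Section~\ref{sec:mrf}.

\begin{theorem}\label{thm:mrf}
Theorem~\ref{thm:main} holds for $\Delta$-dense binary Markov random fields of
order $K$, with $q=\lceil 800K^4/(\eps^2\Delta)\rceil$ and
$n\ge4000K^4/(\eps^3\Delta)$.
\end{theorem}

For fixed order, this implies both higher order results of~\cite{JKM} (Theorems
2.6 and 2.7 there). A constant running time with exponent $\tilde O(1/\eps^2)$ for
every fixed order was obtained earlier in~\cite{JKMb}.

\subsection{Outline of the techniques}
Suppose that $q$ uniformly random vertices arrive one at a time, and a player must
give each of them a spin on arrival. The player is paid the rescaled energy of the
final configuration, plus a bonus for the entropy of the choices made. The optimal
expected payoff $V$ is given by backward induction (Lemma~\ref{lem:value}).

The player can earn nearly $\log Z$ by drawing a configuration from the Ising
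model in advance and answering according to it (Lemma~\ref{lem:lower}).
Conversely, at each time $t$ a strategy must have an answer ready for \emph{every}
vertex that might arrive. The means of these answers form a vector
$m_t\in[-1,1]^n$. Averaging the $m_t$ over time gives a product distribution on the
whole cube, and a second moment computation shows that it does nearly as well as
the player. So $V$ cannot be much larger than $\log Z$ (Lemma~\ref{lem:upper}).
Finally, the only expensive step of the backward induction is an average over the
$n$ vertices, and we replace it by an average over a few random ones
(Lemma~\ref{lem:sampling}).

Several of the ingredients are borrowed. Recording what every vertex would have
been assigned, and comparing this with the actual assignment by a martingale, is
the idea behind the fictitious cuts in Mathieu and Schudy's analysis of greedy
Max-Cut~\cite{MS}, which is the closest precedent for our argument. The fact that
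revealing a few spins costs little entropy is also central to~\cite{Ris,JKR}, and
stochastic control in continuous time was used to prove mean-field bounds by
Eldan~\cite{Eld}. Lemma~\ref{lem:value} is the standard Bellman principle for
entropy-regularized control (see e.g.~\cite{GDMMV}), and Algorithm~\ref{alg:est} is
the sparse sampling method of Kearns, Mansour and Ng~\cite{KMN} applied to our
game. What is new, as far as we know, is the reduction of $\log Z$ to a game of
constant length. None of the results just mentioned is assumed below.

\section{Preliminaries}
Put $L:=n\|\vec J\|_2$ and $M:=n^2\|\vec J\|_\infty$. Then $|m^TJm|\le L$ for
$m\in[-1,1]^n$, by Cauchy--Schwarz, and $|y^TJy|\le M$ whenever $\|y\|_1\le n$.
Until Section~\ref{sec:together}, $J$ is any symmetric matrix with \emph{zero
diagonal}, dense or not.

We use the Gibbs variational principle. If $g$ is a real function on a finite set
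$\Omega$ and $X$ is a random element of $\Omega$, then
\begin{equation}\label{eq:gibbs}
\E\, g(X)+H(X)\le\log\sum_{x\in\Omega}e^{g(x)},
\end{equation}
with equality when $\Pr[X=x]$ is proportional to $e^{g(x)}$. (The difference of the
two sides is a relative entropy.)

For $m\in[-1,1]^n$, let $h(m)=\sum_ih(m_i)$ be the entropy of $n$ independent
$\pm1$ spins with means $m_1,\dots,m_n$. The function $h$ is concave. Since $J$ has
zero diagonal, applying \eqref{eq:gibbs} to these spins gives
\begin{equation}\label{eq:product}
m^TJm+h(m)\le\log Z .
\end{equation}

\section{Reducing the log partition function to a short game}
Fix an integer $q\ge1$, let $\lambda:=n/q$, and let
$\smax(\alpha,\beta):=\lambda\log(e^{\alpha/\lambda}+e^{\beta/\lambda})$. Define
functions $V_q,\dots,V_0$ on $\R^n$ by
\begin{equation}\label{eq:recursion}
V_q(y):=y^TJy,\qquad
V_{t-1}(y):=\frac1n\sum_{i=1}^n
\smax\bigl(V_t(y+\lambda e_i),\,V_t(y-\lambda e_i)\bigr).
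\end{equation}
In this section we show that $V:=V_0(0)$ is close to $\log Z$.

\begin{defn}
A \emph{play} is a random sequence $(v_1,\sigma_1),\dots,(v_q,\sigma_q)$ in
$[n]\times\{\pm1\}$ such that each $v_t$ is uniform and independent of the history
$\F_{t-1}:=(v_s,\sigma_s)_{s<t}$. Given a play, we set
\[
a_t:=n\sigma_te_{v_t},\qquad m_t:=\E[a_t\mid\F_{t-1}],\qquad
Y_t:=\frac1q\sum_{s\le t}a_s .
\]
The $i$th coordinate of $m_t$ is $m_{t,i}=\E[\sigma_t\mid\F_{t-1},v_t=i]$, so
$m_t\in[-1,1]^n$. The \emph{payoff} of the play is
\[
\E\Bigl[Y_q^TJY_q+\frac1q\sum_{t=1}^qh(m_t)\Bigr].
\]
\end{defn}

\begin{lemma}\label{lem:value}
The largest payoff of any play is $V$.
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ and on $v_t=i$, so that $Y_t=Y_{t-1}+\lambda\sigma_te_i$.
Applying \eqref{eq:gibbs} to the single spin $\sigma_t$, with
$g(\sigma)=V_t(Y_{t-1}+\lambda\sigma e_i)/\lambda$, gives
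\[
\E[V_t(Y_t)\mid\F_{t-1},v_t=i]+\lambda h(m_{t,i})
\le\smax\bigl(V_t(Y_{t-1}+\lambda e_i),\,V_t(Y_{t-1}-\lambda e_i)\bigr).
\]
Averaging over $i$ and over the history, we get
$\E V_t(Y_t)+\frac1q\E h(m_t)\le\E V_{t-1}(Y_{t-1})$. Summing over $t$ shows that
the payoff is at most $V_0(0)$. Equality holds throughout for the play which draws
each $\sigma_t$ with probabilities proportional to $e^{g(\sigma)}$.
\end{proof}

The next two lemmas compare payoffs with $\log Z$. Both use the fact that
$a_t^TJa_t=0$, so that
\begin{equation}\label{eq:energy}
Y_q^TJY_q=\frac2{q^2}\sum_{t=1}^q\sum_{s<t}a_t^TJa_s .
\end{equation}

\begin{lemma}\label{lem:lower}
Some play has payoff at least $\log Z-L/q-q$.
\end{lemma}
\begin{proof}
Draw $X$ from the Ising model, independently draw i.i.d.\ uniform vertices
$v_1,\dots,v_q$, and let $\sigma_t:=X_{v_t}$. Given $X$, the vectors $a_t$ are
independent with mean $X$. Hence by \eqref{eq:energy},
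\[
\E\,Y_q^TJY_q=(1-1/q)\,\E\,X^TJX\ge\E\,X^TJX-L/q .
\]
Moreover $m_t=\E[X\mid\F_{t-1}]$, so by subadditivity of entropy,
\[
\E h(m_t)=\sum_{i=1}^nH(X_i\mid\F_{t-1})\ge H(X\mid\F_{t-1})\ge H(X)-q\log2 .
\]
The last step holds because $\F_{t-1}$ consists of vertices, which are independent
of $X$, and fewer than $q$ signs. It remains to recall from \eqref{eq:gibbs} that
$\E\,X^TJX+H(X)=\log Z$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every play has payoff at most $\log Z+3L/\sqrt q$.
\end{lemma}
\begin{proof}
The vectors $J(a_s-m_s)$ are martingale differences, hence orthogonal in $L^2$, and
$\E\|J(a_s-m_s)\|_2^2\le\E\|Ja_s\|_2^2=n\|\vec J\|_2^2$. Since
$\|m_t\|_2\le\sqrt n$ always, Cauchy--Schwarz gives, for each $t$,
\[
\E\sum_{s<t}\bigl(a_t^TJa_s-m_t^TJm_s\bigr)
=\E\Bigl[m_t^T\sum_{s<t}J(a_s-m_s)\Bigr]
\le\sqrt n\cdot\sqrt{qn}\,\|\vec J\|_2=L\sqrt q .
\]
In the first equality we replaced $a_t$ by $m_t$ by conditioning on $\F_{t-1}$.
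Now sum over $t$ and use \eqref{eq:energy}. With $\bar m:=\frac1q\sum_tm_t$, we
obtain
\[
\E\,Y_q^TJY_q
\le\E\Bigl[\bar m^TJ\bar m-\frac1{q^2}\sum_tm_t^TJm_t\Bigr]+\frac{2L}{\sqrt q}
\le\E\,\bar m^TJ\bar m+\frac{3L}{\sqrt q}.
\]
By concavity, $\frac1q\sum_th(m_t)\le h(\bar m)$. The lemma follows by applying
\eqref{eq:product} to $\bar m$.
\end{proof}

\section{Approximating the value of the game in constant time using sampling}
Algorithm~\ref{alg:est} is the recursion \eqref{eq:recursion}, with each average
over all vertices replaced by an average over $q^4$ random ones. Every call uses
fresh randomness, and $y$ is stored as a list of $t$ signed vertices.

\begin{algorithm}[ht]
\caption{The estimate $\Est_t(y)$ of $V_t(y)$}\label{alg:est}
\begin{algorithmic}
\State \textbf{if} $t=q$ \textbf{then return} $y^TJy$.
\State Draw $q^4$ vertices $i\in[n]$, independently and uniformly.
\State \textbf{return} the average over these $i$ of
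$\smax\bigl(\Est_{t+1}(y+\lambda e_i),\,\Est_{t+1}(y-\lambda e_i)\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sampling}
The call $\Est_0(0)$ takes time $2^{O(q\log q)}$, and $\E|\Est_0(0)-V|\le3M/q$.
\end{lemma}
\begin{proof}
The recursion tree has $(2q^4)^q$ leaves, each costing $O(q^2)$, which gives the
running time.

The function $\smax$ is increasing in each argument, and adding a constant to both
arguments adds that constant to its value. In particular, it is $1$-Lipschitz in
the maximum norm. At a leaf we have $\|y\|_1\le n$, so the value returned is in
$[-M,M]$. By induction, each term averaged at depth $t$ is within $M$ of
$(q-t)\lambda\log2$, and so has variance at most $M^2$. The $q^4$ terms are i.i.d.
Thus, for every fixed $y$ that can occur at depth $t$, the mean
$U_t(y):=\E\Est_t(y)$ satisfies
\begin{equation}\label{eq:fluct}
\E|\Est_t(y)-U_t(y)|\le M/q^2 .
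\end{equation}
Let $b_t$ be the largest value of $|U_t(y)-V_t(y)|$ over these $y$, so that $b_q=0$.
For $y$ at depth $t-1$, the Lipschitz property and \eqref{eq:fluct} give
\[
|U_{t-1}(y)-V_{t-1}(y)|
\le\frac1n\sum_{i=1}^n\E\max_{\sigma=\pm1}
\bigl|\Est_t(y+\lambda\sigma e_i)-V_t(y+\lambda\sigma e_i)\bigr|
\le b_t+\frac{2M}{q^2}.
\]
Hence $b_0\le2M/q$, and one more use of \eqref{eq:fluct} finishes the proof.
\end{proof}

\section{Putting it all together}\label{sec:together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ be $\Delta$-dense, with arbitrary diagonal. Since
$\|\vec J\|_2^2\le\|\vec J\|_\infty\|\vec J\|_1$, we have
\begin{equation}\label{eq:dense}
M\le\|\vec J\|_1/\Delta,\qquad L\le\|\vec J\|_1/\sqrt\Delta .
\end{equation}
Run $\Est_0(0)$, reading all diagonal entries as $0$. Deleting the diagonal does not
increase $L$ or $M$, and it moves $\log Z$ by $|\operatorname{tr}J|\le M/n$. Our
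choice of parameters ensures that $800/(\eps^2\Delta)\le q\le\eps n/4$. The four
lemmas therefore give
\[
\E|\Est_0(0)-\log Z|
\le\frac Mn+\Bigl(\frac{3L}{\sqrt q}+q\Bigr)+\frac{3M}q
\le\frac{7\|\vec J\|_1}{\sqrt{q\Delta}}+q
\le\frac\eps4\bigl(\|\vec J\|_1+n\bigr).
\]
By Markov's inequality, one run has the required accuracy with probability at least
$3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$
independent runs has it with probability at least $1-\delta$.
\end{proof}

\section{Extensions}
\subsection{General Markov random fields}\label{sec:mrf}
\begin{defn}
For $k=1,\dots,K$, let $J^{(k)}$ be a real array indexed by $[n]^k$, regarded as a
$k$-linear form on $\R^n$, and let $f(x):=\sum_kJ^{(k)}(x,\dots,x)$. The
corresponding \emph{binary Markov random field of order $K$} gives
$x\in\{\pm1\}^n$ probability $e^{f(x)}/Z$, where $Z=\sum_xe^{f(x)}$. It is
\emph{$\Delta$-dense} if $n^k\|\vec J^{(k)}\|_\infty\le\|\vec J^{(k)}\|_1/\Delta$
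for each $k$. We write $\|\vec J\|_1:=\sum_k\|\vec J^{(k)}\|_1$.
\end{defn}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
Put $L_k:=n^{k/2}\|\vec J^{(k)}\|_2$, $L:=\sum_kL_k$ and
$M:=\sum_kn^k\|\vec J^{(k)}\|_\infty$, so that \eqref{eq:dense} still holds. Read
every entry with a repeated index as $0$. There are at most $k^2n^{k-1}$ such
entries in $J^{(k)}$, so $\log Z$ moves by at most $K^2M/n$. For the analysis we
also symmetrize each $J^{(k)}$, which leaves $f$ unchanged. Neither step increases
$L_k$ or $M$.

Use $f(y)$ in place of $y^TJy$ in the game and in the algorithm. Now $f$ is affine
in each coordinate, so $f(m)+h(m)\le\log Z$ as in \eqref{eq:product}. Also
$|f(y)|\le M$ for $\|y\|_1\le n$, and a leaf costs $q^{O(K)}\le2^{O(q\log q)}$. Thus
Lemmas~\ref{lem:value} and~\ref{lem:sampling} hold as before, as do the entropy
estimates in Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

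It remains to redo the two energy estimates for each $T=J^{(k)}$. Note that $T$ is
at most $L_k$ in absolute value on arguments from $[-1,1]^n$, and that
\[
T(Y_q,\dots,Y_q)=q^{-k}\sum_{t_1,\dots,t_k}T(a_{t_1},\dots,a_{t_k}).
\]
At most a fraction $k^2/q$ of these terms have a repeated time, and those terms
vanish. In the play of Lemma~\ref{lem:lower}, every other term has conditional mean
$T(X,\dots,X)$ given $X$. This shows that $V\ge\log Z-K^2L/q-q$.

For an arbitrary play and $t_1<\dots<t_k$, write
\[
T(a_{t_1},\dots,a_{t_k})-T(m_{t_1},\dots,m_{t_k})
=\sum_{j=1}^kT(a_{t_1},\dots,a_{t_{j-1}},\,a_{t_j}-m_{t_j},\,
m_{t_{j+1}},\dots,m_{t_k}).
\]
Fix $j$ and all the times other than $t_j$, with the convention $t_0=0$,
$t_{k+1}=q+1$. The arrays
\[
D_s:=T(a_{t_1},\dots,a_{t_{j-1}},\,a_s-m_s,\,\cdot\,,\dots,\cdot\,),
\qquad t_{j-1}<s<t_{j+1},
\]
are martingale differences. Since the vertices are independent and uniform,
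\[
\E\|D_s\|_2^2\le\E\|T(a_{t_1},\dots,a_{t_{j-1}},a_s,\,\cdot\,,\dots,\cdot\,)\|_2^2
=n^j\|\vec T\|_2^2 ,
\]
where the norms are entrywise. The array $m_{t_{j+1}}\otimes\dots\otimes m_{t_k}$
has norm at most $n^{(k-j)/2}$. So by Cauchy--Schwarz, the $j$th term above, summed
over $t_j$, has expectation at most $L_k\sqrt q$. There are $k\binom q{k-1}$ choices
of $j$ and the other times, and each increasing tuple has weight $k!/q^k$, so the
total is at most $k^2L_k/\sqrt q$. The terms of $T(\bar m,\dots,\bar m)$ with a
repeated time contribute at most $k^2L_k/q$ in absolute value. Summing over $k$, we
get $\E f(Y_q)\le\E f(\bar m)+2K^2L/\sqrt q$, and therefore
$V\le\log Z+2K^2L/\sqrt q$.

Since $800K^4/(\eps^2\Delta)\le q\le\eps n/4$, we conclude for the original model that
\[
\E|\Est_0(0)-\log Z|
\le\frac{K^2M}n+\frac{2K^2L}{\sqrt q}+q+\frac{3M}q
\le\frac{6K^2\|\vec J\|_1}{\sqrt{q\Delta}}+q
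\le\frac\eps4\bigl(\|\vec J\|_1+n\bigr),
\]
and we take the median of independent runs as in Section~\ref{sec:together}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFKK} N.~Alon, W.~Fernandez de la Vega, R.~Kannan and M.~Karpinski.
Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.} 67, 2003.

\bibitem{AKK} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation
schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.

\bibitem{BW} X.~Bei and W.~Wu. The optimizer's windfall: bounding hindsight gain
under random restrictions. arXiv:2611.03468, 2026.

\bibitem{BK} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut.
arXiv:2611.03205, 2026.

\bibitem{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and
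applications. \emph{Combinatorica} 19, 1999.

\bibitem{GDMMV} J.-B.~Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos and
M.~Valko. Planning in entropy-regularized Markov decision processes and games.
\emph{NeurIPS}, 2019.

\bibitem{He} S.~He. Testing MAX-CUT in the adjacency matrix model: tight
non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

\bibitem{JKM} V.~Jain, F.~Koehler and E.~Mossel. Approximating partition functions
in constant time. arXiv:1711.01655, 2017.

\bibitem{JKMa} V.~Jain, F.~Koehler and E.~Mossel. The mean-field approximation:
information inequalities, algorithms, and complexity. arXiv:1802.06126, 2018.

\bibitem{JKMb} V.~Jain, F.~Koehler and E.~Mossel. The vertex sample complexity of
free energy is polynomial. arXiv:1802.06129, 2018.

\bibitem{JKR} V.~Jain, F.~Koehler and A.~Risteski. Mean-field approximation, convex
hierarchies, and the optimality of correlation rounding: a unified perspective.
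arXiv:1808.07226, 2018.

\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Y.~Ng. A sparse sampling algorithm for
near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.

\bibitem{MS} C.~Mathieu and W.~Schudy. Yet another algorithm for dense max cut: go
greedy. \emph{SODA}, 2008.

\bibitem{Ris} A.~Risteski. How to calculate partition functions using convex
programming hierarchies: provable bounds for variational methods.
arXiv:1607.03183, 2016.
\end{thebibliography}
\end{document}
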